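# Sharp bounds on the gain from random block lengths for bootstrap empirical processes of associated sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We resample a stationary associated sequence in circular blocks with independent uniform starting points. The block lengths may have any joint law that is independent of the data. Accuracy is measured by the integrated mean squared error of the covariance function of the bootstrap empirical process. For dependent sequences satisfying the assumption (A1) of Hwang [5], no law of the lengths brings this error asymptotically below $c_1\approx0.699$ times the error of the best fixed length. For the optimally tuned stationary bootstrap, the ratio lies asymptotically between $c_2\approx0.864$ and $(3/2)^{2/3}$. The three constants are explicit and sharp, and the first two are attained along a subsequence. In a further example the stationary bootstrap beats every fixed length for all large sample sizes. For a sample mean with nonnegative summable covariances and summable fourth cumulants, we find the sharp analogue of $c_1$. If in addition the covariance tail decays like a power with exponent in $(0,1)$, an asymptotically optimal law consists of an atom and a Pareto tail.

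## 1. Introduction, notations and assumptions

Consider a strictly stationary sequence $\{X_i, i\in\mathbb Z\}$ with continuous marginal distribution function $F$. Write $F_n$ for the empirical distribution function of $X_1,\dots,X_n$. Under weak dependence, the Gaussian limit of $\sqrt n(F_n-F)$ has covariance function
$$\Sigma=\sum_{k\in\mathbb Z}H_k,\qquad H_k(s,t):=\operatorname{Cov}\big(\mathbb I(X_0\le s),\mathbb I(X_k\le t)\big).$$
The sequence is *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many terms have nonnegative covariance. In that case $H_k\ge0$.

For associated sequences, Peligrad [13] bootstrapped the empirical process with blocks of fixed length, as introduced by Künsch [7]. Hwang [5] replaced them by the geometric blocks of the stationary bootstrap of Politis and Romano [15]. We ask how much accuracy can be gained by this, or by any other, randomization of the lengths.

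The closest earlier work is the comparison of Lahiri [8], as corrected by Nordman [11]; see also [4]. It concerns the variance of a sample mean whose covariances satisfy $\sum k|r(k)|<\infty$. Under further moment and nondegeneracy conditions, the optimally tuned stationary bootstrap has $(3/2)^{2/3}$ times the mean squared error of the optimally tuned circular block bootstrap of [14]. This is the usual reason for preferring fixed lengths. Related questions have been studied for tapered blocks [12], for first-order kernels [6], and for fixed blocks under long memory [17].

The assumption of [5] does not imply $\sum k|r(k)|<\infty$, and we show that under it the ranking can be reversed. The classical ratio turns out to be the worst case for the stationary bootstrap. We determine its best case, and also the best case over all laws of the lengths.

A *scheme* for sample size $n$ is a random sequence $L_1,L_2,\dots$ of positive integers with an arbitrary joint law. Let $I_1,I_2,\dots$ be i.i.d. uniform on $\{1,\dots,n\}$. The data, the lengths and the starting points are three independent families. The $k$th block consists of $L_k$ consecutive observations, read cyclically from position $I_k$. The blocks are concatenated and the first $n$ values are kept. If $F_n^*$ is their empirical distribution function, put
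$$G_n^*:=\sqrt n(F_n^*-F_n),\qquad \hat\Sigma_n(s,t):=\operatorname{Cov}^*(G_n^*(s),G_n^*(t)),$$
where $\operatorname{Cov}^*$ is conditional on the data. The *risk* of the scheme is
$$R_n:=E\|\hat\Sigma_n-\Sigma\|^2,\qquad \|f\|^2:=\iint f(s,t)^2\,dF(s)\,dF(t).$$
Let $R_n^{\rm fix}$, $R_n^{\rm geo}$ and $R_n^{\rm all}$ be the infima of $R_n$ over constant lengths, over i.i.d. geometric lengths with parameter $p\in(0,1]$, and over all schemes. Each infimum may use the law of the data. Our results concern this covariance risk. They do not cover tapering or lengths chosen from the observations.

The assumptions of [5] are as follows.

**(A1)** The sequence is stationary and associated, has mean zero and a bounded continuous marginal density, and satisfies $\sum_{k\ge N}\operatorname{Cov}^{1/3}(X_0,X_k)=O(N^{-\gamma})$ for some $\gamma>0$.

**(A2)** $p=cn^{-\varrho}$ for some $c>0$ and $\varrho\in(1/2,1)$.

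Our bounds do not need (A2), and the examples of Section 2 are built to satisfy both assumptions. No result of [5] is used.

Section 2 states the theorems and the lemmas behind them, and Section 3 treats sample means. Section 4 contains the proofs. Two known inequalities are recalled in Section 5.

## 2. Main results

Let $a\approx3.196$ be the real root of $a^3=3a^2+2$, and set
$$c_1:=\frac{a^2+1}{2(a^2-a+1)}\approx0.699,\qquad c_2:=\min_{q>0}\Big(1-\frac{1-4e^{-2q}+e^{-4q}}{4q}\Big)\approx0.864.$$

**Theorem 2.1.** *Assume (A1), and that $\operatorname{Cov}(X_0,X_k)>0$ for some $k\ge1$. Then:*

(a) $\liminf_n R_n^{\rm all}/R_n^{\rm fix}\ge c_1$.

(b) $c_2\le\liminf_n R_n^{\rm geo}/R_n^{\rm fix}\le\limsup_n R_n^{\rm geo}/R_n^{\rm fix}\le(3/2)^{2/3}$.

(c) *If $\sum_{k\ge1}k\|H_k\|<\infty$, in particular if $\gamma>1$, then $R_n^{\rm all}/R_n^{\rm fix}\to1$ and $R_n^{\rm geo}/R_n^{\rm fix}\to(3/2)^{2/3}$.*

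Part (c) shows that the upper constant is sharp. The next theorem shows the same for the two lower constants.

**Theorem 2.2.** *Let $\varrho\in(1/2,1)$ and $\delta=1/\varrho-1$.*

(a) *There are a sequence satisfying (A1) and sample sizes $n_j\to\infty$ such that*
$$R_{n_j}^{\rm all}/R_{n_j}^{\rm fix}\to c_1,\qquad R_{n_j}^{\rm geo}/R_{n_j}^{\rm fix}\to c_2.$$
*The first limit is attained by i.i.d. lengths taking two values.*

(b) *There is a sequence satisfying (A1) such that, as $n\to\infty$,*
$$R_n^{\rm geo}/R_n^{\rm fix}\to\Big[\Gamma(1-\delta)(2-2^\delta)(1-\delta/2)(3/2)^\delta\Big]^{\varrho}.$$
*For $\varrho=2/3$ this limit is approximately $0.969$.*

*In both parts, the limit for geometric lengths is attained with $p=cn^{-\varrho}$ for a suitable $c$.*

The proofs rest on four lemmas. A *window* is an even continuous function $w$ with $w(0)=1$ that is convex on $[0,\infty)$ and decreases there to zero. By Pólya's classical representation, the windows are the probability mixtures of the triangles $T_\ell(x):=(1-|x|/\ell)_+$, $\ell>0$.

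Suppose that a scheme uses $\kappa$ blocks, with lengths $L_1',\dots,L_\kappa'$ after the last one is cut. Its window is
$$w(x):=\frac1nE\sum_{k\le\kappa}(L_k'-|x|)_+ .$$
For i.i.d. lengths distributed as $L$, we also use $\bar w(x):=E(L-|x|)_+/EL$. Define
$$b_w:=\sum_{h\in\mathbb Z}(1-w(h))H_h,\qquad v:=\Big(\int\Sigma(t,t)\,dF(t)\Big)^2+\|\Sigma\|^2,$$
$$\Lambda_n(w):=\|b_w\|^2+\frac{2v}n\int_0^\infty w^2,\qquad \rho_n:=\inf_{\ell>0}\Lambda_n(T_\ell),\qquad \rho_n':=\inf_{q>0}\Lambda_n(e^{-q|\cdot|}).$$

**Lemma 2.3.** *Assume the hypotheses of Theorem 2.1. Let $\varepsilon_n\to0$ with $n\varepsilon_n\to\infty$. For each $n$ take a scheme with window $w$ and risk $R_n$.*

(a) *If $R_n=O(\varepsilon_n)$, then for every fixed $M>0$,*
$$R_n\ge\|b_w\|^2+\frac{2v}n\int_0^{Mn\varepsilon_n}w^2-o(\varepsilon_n).$$

(b) *If the lengths are i.i.d. and $EL^2/EL=O(n\varepsilon_n)$, then $R_n=(1+o(1))\Lambda_n(\bar w)+o(\varepsilon_n)$.*

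(c) *We have $\rho_n\to0$, $n\rho_n\to\infty$, $R_n^{\rm fix}\sim\rho_n$ and $R_n^{\rm geo}\sim\rho_n'$.*

*Parts (a) and (b) also hold along subsequences.*

**Lemma 2.4.** *Under the same hypotheses, let $\lambda=n\rho_n/(2v)$. Every window $w$ satisfies*
$$\|b_w\|^2\ge\frac{\rho_n}2\int_0^2(1-w(\lambda x))^2\,dx.$$

This leads to the functional
$$J(u):=\frac12\int_0^2(1-u)^2+\int_0^\infty u^2 .$$
Direct integration gives $\inf_\ell J(T_\ell)=1$ and $\min_qJ(e^{-q|\cdot|})=c_2$.

**Lemma 2.5.** *Let $\omega=a(a-1)/(2(a^2-a+1))\approx0.438$. Then $J(\omega T_a)=c_1$, and every window $u$ satisfies*
$$\frac12\int_0^2(1-u)^2+\int_0^au^2\ge c_1 .$$

**Lemma 2.6.** *There are absolute constants $c_0,C>0$ with the following property. Let $k_\nu$ be distinct positive integers, let $d_\nu>0$ with $\sum d_\nu\le1/2$, and let $0<z_\nu\le c_0d_\nu^3$. Then there is a stationary associated sequence with standard normal marginals such that $0<\operatorname{Cov}(X_0,X_{k_\nu})\le Cz_\nu$, the covariances at all other positive lags vanish, and every window satisfies*
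$$\|b_w\|^2=\sum_\nu z_\nu^2(1-w(k_\nu))^2 .$$

Lemma 2.3 reduces the risk to a deterministic functional, without assuming that the indicators have summable fourth cumulants. Lemma 2.4 is the main step. It identifies one extremal bias profile that serves for all windows at once. Lemma 2.5 solves the resulting variational problem, and Lemma 2.6 lets us approach the extremal profile under (A1).

## 3. Applications

We now turn to a single linear statistic.

**(A3)** $\{\xi_i\}$ is stationary and centered with $E\xi_0^4<\infty$. Its covariances $r(k)$ are nonnegative and summable, $r(k)>0$ for some $k\ge1$, and $\sum_{j,k,l}|\operatorname{cum}(\xi_0,\xi_j,\xi_k,\xi_l)|<\infty$.

In this section the risk is $R_n:=E(n\operatorname{Var}^*(\bar\xi_n^*)-\sigma^2)^2$, where $\bar\xi_n^*$ is the bootstrap mean and $\sigma^2=\sum_{k\in\mathbb Z}r(k)$.

### 3.1. Sample means and restricted mean lifetime

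The restricted mean lifetime $\int_0^{t_0}(1-F)$ is estimated by the average of $\min((X_i)_+,t_0)$. Under (A1) these variables, once centered, satisfy (A3) unless they are uncorrelated. This is verified in Section 4.

**Theorem 3.1.** *Under (A3),*
$$\liminf_n R_n^{\rm all}/R_n^{\rm fix}\ge c_3:=\Big(1+\frac2{3\sqrt3}\Big)^{-1}\approx0.722,$$
*and equality holds for some Gaussian sequence.*

Since $c_1<c_3$, randomization can gain strictly more for the whole empirical process than for such a mean.

*Remark 3.2.* The sign condition cannot be dropped. Take a Gaussian sequence with $r(0)=1$, $r(1)=0.15$, $r(2)=-0.1$ and $r(k)=0$ for $k>2$. For i.i.d. lengths uniform on $\{1,2\}$ we have $\sum_h(1-\bar w(h))r(h)=0$, so the risk is $O(1/n)$. A fixed length $\ell\ge2$ gives the value $-0.1/\ell$ for this sum, and $\ell=1$ gives $0.1$. Fixed lengths therefore have the classical optimal order $n^{-2/3}$.

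### 3.2. The optimal law under power decay

**Theorem 3.3.** *Assume (A3) and $\sum_{k\ge N}r(k)\sim AN^{-\beta}$, where $A>0$ and $0<\beta<1$. Let $Z\ge1$ satisfy*
$$P(Z=1)=\frac{2+\beta}3,\qquad P(Z>x)=\frac{1-\beta}3\,x^{-2-\beta}\quad(x\ge1).$$
*For a suitable $c>0$, i.i.d. lengths distributed as $\lceil cn^{1/(1+2\beta)}Z\rceil$ have risk $(1+o(1))R_n^{\rm all}$. Moreover,*
$$\frac{R_n^{\rm all}}{R_n^{\rm fix}}\to\left[\frac{2+\beta}3\Big(\frac{3+3\beta}{2+4\beta}\Big)^{1+\beta}\right]^{2/(1+2\beta)}<1 .$$

A fixed length is thus never asymptotically optimal in this regime. The gain is small, however: about $1.2\%$ at $\beta=1/4$.

## 4. Proofs

Replacing $X_i$ by $U_i=F(X_i)$ leaves the risks unchanged, so we regard $H_k$ and $\Sigma$ as functions on $[0,1]^2$. Put $Y_i(t)=\mathbb I(U_i\le t)-t$ and $\theta_k=\iint H_k$. Hoeffding's covariance formula and the bounded density give $\theta_k\le C\operatorname{Cov}(X_0,X_k)$.

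The function $H_k$ is nonnegative, is 1-Lipschitz in each variable, and vanishes on the boundary of the square. Hence $\theta_k\ge\frac23(\sup H_k)^3$ and $\int H_k(s,t)\,dt\ge H_k(s,s)^2$. It follows that
$$\sup H_k\le C\theta_k^{1/3},\qquad \int_0^1H_k(s,s)\,ds\le\theta_k^{1/2}. \tag{1}$$
The first inequality is well known; see [16]. In particular, $\sum_k\sup H_k<\infty$ and $\Sigma$ is continuous.

Let $N(x)=\#\{k\in\mathbb Z:\theta_k>x\}$. By (A1), $N(x)\le2K+1+CK^{-\gamma}x^{-1/3}$ for all $K\ge1$. Optimizing over $K$ gives
$$N(x)\le Cx^{-\alpha/3}\quad(0<x\le1),\qquad \alpha:=1/(1+\gamma)<1. \tag{2}$$

**Proof of Lemma 2.3.** *Step 1: a quadratic form.* We have $w=\sum_{\ell=1}^n\mu_\ell T_\ell$ for a probability vector $\mu$. Put $m=\sum_{h\in\mathbb Z}w(h)=\sum\ell\mu_\ell$.

Given the data and the lengths, the block sums that make up $\sqrt nG_n^*$ are independent and centered. A block of length $\ell$ has covariance $\sum_{|h|<\ell}(\ell-|h|)\hat C_h$, where
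$$\hat C_h(s,t)=\frac1n\sum_{i=1}^nY_i(s)Y_{i+h}(t)-\bar Y(s)\bar Y(t)$$
and $i+h$ is read modulo $n$. So $\hat\Sigma_n=\sum_hw(h)\hat C_h$; for geometric lengths such a representation is in [15]. Equivalently,
$$\hat\Sigma_n(s,t)=\frac1n\sum_{i,j=1}^nA_{ij}Y_i(s)Y_j(t),\qquad A_{ij}=w(i-j)+w(n-|i-j|)-\frac mn .$$
The matrix $A$ is symmetric and circulant. Since $w\le T_n$, we have $|A_{ij}|\le1$. Also $\sum_j|A_{ij}|\le2m$. Extend $A$ by zero outside $\{1,\dots,n\}^2$. Each row then has total variation at most $6$.

*Step 2: the bias.* Taking expectations,
$$\Sigma-E\hat\Sigma_n=b_w+\sum_{|h|<n}\Big[\frac mn\Big(1-\frac{|h|}n\Big)+\frac{|h|w(h)-(n-|h|)w(n-|h|)}n\Big]H_h .$$
For $0\le x\le n$ we have $xw(x)\le m(1-x/n)$. With $\delta_n=\sum_{|h|<n}(|h|/n)\sup H_h\to0$, this gives the pointwise bounds
$$b_w+\frac mn(H_0-\delta_n)\le\Sigma-E\hat\Sigma_n\le b_w+\frac{2m}n\Sigma .$$
Since $b_w\ge0$ and $H_0\ge0$,
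$$\max\Big\{\|b_w\|,\frac mn\|H_0\|\Big\}-\delta_n\frac mn\le\|\Sigma-E\hat\Sigma_n\|\le\|b_w\|+C\frac mn. \tag{3}$$

*Step 3: the variance.* Let $W=E\|\hat\Sigma_n-E\hat\Sigma_n\|^2$ and $S=n^{-2}\sum A_{ij}^2$. Expanding the fourth moments splits $W$ into a pairing term and a cumulant term. The pairing term is
$$\sum_{h,h'}c(h,h')\,n^{-2}\sum_{i,j}A_{ij}A_{i+h,j+h'},$$
where
$$c(h,h')=\iint\big[H_h(s,s)H_{h'}(t,t)+H_h(s,t)H_{h'}(t,s)\big]\,ds\,dt .$$
These coefficients are absolutely summable, with sum $v$. By Step 1, $n^{-2}\sum A_{ij}A_{i+h,j+h'}$ differs from $S$ by at most $\min\{2S,C(|h|+|h'|)/n\}$. Hence the pairing term is $vS+o(S+\varepsilon_n)$.

The cumulant term is bounded in absolute value by $n^{-2}\sum|A_{ij}A_{kl}|\,Q_{ijkl}$, where
$$Q_{ijkl}=\iint\big|\operatorname{cum}(Y_i(s),Y_j(t),Y_k(s),Y_l(t))\big|\,ds\,dt .$$
We estimate it by a spanning tree version of the largest gap argument of [2]; compare the tree bounds of [3].

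Regard the four variables as the vertices of a complete graph, and cut them into two nonempty groups. The cumulant is a polynomial in the mixed moments, and it vanishes if the two groups are made independent. By Lemma 5.1, its modulus is therefore at most a constant times the sum of the covariances across the cut.

Give the two disjoint edges $ik$ and $jl$ the weights $\theta_{i-k}^{1/2}$ and $\theta_{j-l}^{1/2}$. Give each other edge the value of $\theta$ at its lag. By (1), for every cut, $Q_{ijkl}$ is at most $C$ times the largest weight across that cut. So if $Q_{ijkl}>Cx$, the edges of weight greater than $x$ contain one of the 16 spanning trees.

Fix such a tree, and sum $|A_{ij}A_{kl}|$ first over the index at one of its leaves. This gives at most $\min\{2m,N(x^2)\}$. The other three indices are joined by two adjacent edges, at most one of which is $ik$ or $jl$. By (2), they can be chosen in at most $nN(x)N(x^2)\le Cnx^{-\alpha}$ ways. Integrating over $x$ bounds the cumulant term by
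$$\frac Cn\int_0^1x^{-\alpha}\min\{m,x^{-1}\}\,dx\le C\eta^{1-\alpha}\frac mn+\frac{C_\eta}n$$
for every $\eta\in(0,1)$. Thus
$$W=vS+o(S+m/n+\varepsilon_n). \tag{4}$$

*Step 4: proof of (a).* For a general scheme $m/n$ can be much larger than $\varepsilon_n$, so we project before estimating. Let $(e_\nu)_{\nu\ge1}$ be the cosine basis of $L^2[0,1]$, and let $\xi_{i\nu}=\int e_\nu Y_i$. For fixed $D$, Bessel's inequality gives
$$W\ge\sum_{\nu,\nu'\le D}\operatorname{Var}\Big(\frac1n\sum_{i,j}A_{ij}\xi_{i\nu}\xi_{j\nu'}\Big).$$
As in Step 3, the pairing term on the right is $v_DS+o(S+\varepsilon_n)$. Here $v_D=(\operatorname{tr}\Sigma_D)^2+\|\Sigma_D\|^2$, and $\Sigma_D$ is the compression of $\Sigma$ to the span of $e_1,\dots,e_D$. Mercer's theorem gives $v_D\to v>0$.

In a cumulant of the $\xi_{i\nu}$, the four arguments of the $Y$'s are integrated separately. Every edge now has weight $\theta$, and the tree argument yields
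$$\sum_{i,j,k,l\le n}|\operatorname{cum}(\xi_{i\nu},\xi_{j\nu'},\xi_{k\nu},\xi_{l\nu'})|\le Cn\int_0^1N(x)^3\,dx\le Cn. \tag{5}$$
The cumulant term is therefore $O(1/n)$. Since $W\le R_n=O(\varepsilon_n)$, we obtain $S=O(\varepsilon_n)$. Letting $D\to\infty$ then gives $W\ge vS-o(\varepsilon_n)$.

By (3), $m/n=O(\sqrt{\varepsilon_n})$ and the squared bias is at least $\|b_w\|^2-o(\varepsilon_n)$. Finally, for large $n$,
$$S\ge\frac1n\sum_{|h|\le Mn\varepsilon_n}\Big(w(h)^2-\frac{2m}n\Big)=\frac2n\int_0^{Mn\varepsilon_n}w^2-o(\varepsilon_n).$$
This proves (a).

*Step 5: proof of (b).* Let $\bar m=EL^2/EL=\sum_h\bar w(h)$ and $\Delta=L_1+\dots+L_\kappa-n$. Lemma 5.2 gives $E\Delta\le\bar m$. By Wald's identity,
$$E\sum_{k\le\kappa}(L_k-|x|)_+=(n+E\Delta)\bar w(x).$$
Cutting the last block reduces the sum by at most $\Delta$. Hence $|w-\bar w|\le\bar m/n$ and $w\le(1+\bar m/n)\bar w$. In particular $m=O(n\varepsilon_n)$.

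By (3), the norm of the bias is $\|b_{\bar w}\|+O(\varepsilon_n)$. Using $w(n/2)\le m/n$, we also get
$$S=\frac1n\sum_hw(h)^2+\frac2n\sum_{h=1}^{n-1}w(h)w(n-h)-\frac{m^2}{n^2}=\frac2n\int_0^\infty\bar w^2+O\Big(\frac1n+\varepsilon_n^2\Big).$$
Now (b) follows from (4).

*Step 6: proof of (c).* Dominated convergence gives $\rho_n\to0$. If $\Lambda_n(T_\ell)=O(1/n)$ along a subsequence, then $\ell$ stays bounded. Then $\|b_{T_\ell}\|$ stays away from zero, because some $H_k$ with $k\ge1$ is nonzero. This contradiction shows that $n\rho_n\to\infty$. The same arguments apply to $\rho_n'$.

A constant length $\ell$ has $\bar w=T_\ell$. A geometric length with $p=1-e^{-q}$ has $\bar w(h)=e^{-q|h|}$ at the integers, so $\Lambda_n(\bar w)=\Lambda_n(e^{-q|\cdot|})+O(1/n)$. In both families $EL^2/EL\le2EL$.

Take $\varepsilon_n=\rho_n$ or $\rho_n'$, respectively. Near minimizers of $\Lambda_n$ have $EL=O(n\varepsilon_n)$, and rounding $\ell$ up costs $O(1/n)$. So (b) gives the required upper bounds on $R_n^{\rm fix}$ and $R_n^{\rm geo}$.

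Conversely, in both families
$$1-w(x)\le xE\kappa/n\le x(1/n+1/EL)\qquad(x\ge0).$$
Hence (a), with $M$ arbitrarily large, shows that $R_n=O(\varepsilon_n)$ forces $EL=O(n\varepsilon_n)$. Then (b) gives the lower bounds. ∎

**Proof of Lemma 2.4.** By the definition of $\rho_n$, we have $\|b_{T_{\lambda\ell}}\|^2\ge\rho_n(1-\ell/3)$ for all $\ell>0$. Since $H_h\ge0$, the function
$$\ell\, b_{T_{\lambda\ell}}=\sum_h\min(\ell,|h|/\lambda)H_h$$
is nondecreasing in $\ell$. For $\ell\ge2$ we may therefore use the bound at $\ell=2$. This gives
$$\|b_{T_{\lambda\ell}}\|^2\ge\rho_n\varphi(\ell),\qquad \varphi(\ell):=\begin{cases}1-\ell/3,&\ell\le2,\\ 4/(3\ell^2),&\ell\ge2.\end{cases} \tag{6}$$
In both ranges, $\varphi(\ell)=\frac12\int_0^2(1-T_\ell)^2$.

Let $g(x)=1-w(\lambda x)$ for $x\ge0$. This function is concave, nondecreasing and bounded, and $g(0)=0$. The right derivative of $z\mapsto g(\sqrt z)^2$ is $g'(\sqrt z)\,g(\sqrt z)/\sqrt z$, which decreases to zero. So $g(\sqrt z)^2$ is a positive mixture of the functions $\min(z,\ell^2)$. In other words, there is a positive measure $\pi$ on $(0,\infty)$ such that
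$$g(x)^2=\int(1-T_\ell(x))^2\,\pi(d\ell).$$
Minkowski's inequality in $L^2(\pi)$ and $H_h\ge0$ give, at each point $(s,t)$,
$$\Big(\int b_{T_{\lambda\ell}}^2\,\pi(d\ell)\Big)^{1/2}\le\sum_hg(|h|/\lambda)H_h=b_w .$$
Square this, integrate over $(s,t)$, and apply (6):
$$\|b_w\|^2\ge\rho_n\int\varphi\,d\pi=\frac{\rho_n}2\int_0^2g^2 .\qquad∎$$

**Proof of Lemma 2.5.** On $[0,a]$ put $u_*=\omega T_a$ and $\psi=u_*-\frac12(1-u_*)\mathbb I_{[0,2]}$. Using $a^3=3a^2+2$, we find
$$\int_0^a\psi=\omega\,\frac{a^2+2a-2}{2a}-1=0,\qquad \int_0^a\psi T_a=\omega\,\frac{2(a^2-a+1)}{a^2}-\frac{a-1}a=0 .$$
So $\psi$ is orthogonal to all affine functions on $[0,a]$. The second identity also gives $J(u_*)=1-\omega(a-1)/a=c_1$.

Since $u_*(2)<1/3<u_*(0)$, there is $x_1\in(0,2)$ such that $\psi$ is positive on $(0,x_1)$, negative on $(x_1,2)$ and positive on $(2,a)$. Subtract from the convex function $u$ the affine function that agrees with it at $x_1$ and $2$. The difference has, weakly, the same sign pattern as $\psi$. Hence $\int_0^a\psi u\ge0=\int_0^a\psi u_*$. Expanding the squares around $u_*$ now gives
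$$\frac12\int_0^2(1-u)^2+\int_0^au^2\ge J(u_*)+2\int_0^a\psi\,(u-u_*)\ge c_1 .\qquad∎$$

**Proof of Lemma 2.6.** Choose disjoint intervals $B_\nu=(y_\nu,y_\nu+d_\nu)$ in $[1/4,3/4]$. Let $V_i$ be uniform on $(0,1)$ and let $\zeta_i^\nu$ be standard normal, all independent. For angles $\phi_\nu\in(0,\pi/4]$ put
$$Z_i^\nu=\Phi\big(\zeta_i^\nu\cos\phi_\nu+\zeta_{i+k_\nu}^\nu\sin\phi_\nu\big),$$
where $\Phi$ is the standard normal distribution function. Set $U_i=y_\nu+d_\nu Z_i^\nu$ if $V_i\in B_\nu$, and $U_i=V_i$ if $V_i$ lies in none of the intervals. Let $X_i=\Phi^{-1}(U_i)$.

The sequence $U_i$ is stationary with uniform marginals. Each $U_i$ is a nondecreasing function of the independent inputs. The sequence is therefore associated when there are finitely many intervals, and in general by passing to the limit.

Given the $\zeta$'s, the $U_i$ are independent, and
$$P(U_i\le y_\nu+d_\nu s\mid\zeta)=y_\nu+d_\nu\mathbb I(Z_i^\nu\le s),\qquad 0<s<1.$$
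Outside the intervals the conditional distribution function is not random. So for $k\ge1$ we have $H_k=0$ unless $k=k_\nu$ for some $\nu$. The function $H_{k_\nu}=H_{-k_\nu}$ is supported on $B_\nu^2$, where
$$H_{k_\nu}(y_\nu+d_\nu s,\;y_\nu+d_\nu t)=d_\nu^2D_{\phi_\nu}(s,t).$$
Here $D_\phi(s,t)+st$ is the Gaussian copula with correlation $\sin\phi\cos\phi$. Thus $\|H_{k_\nu}\|=d_\nu^3\|D_{\phi_\nu}\|$.

Take $c_0=2\|D_{\pi/4}\|$. By continuity we can choose $\phi_\nu$ so that $2\|H_{k_\nu}\|=z_\nu$. The supports are disjoint, which gives the formula for $\|b_w\|^2$. The covariance bounds follow from Hoeffding's formula, because $(\Phi^{-1})'$ is positive and bounded on $[1/4,3/4]$. ∎

**Proof of Theorem 2.1.** Let $\lambda=n\rho_n/(2v)$. Choose schemes with $R_n\le R_n^{\rm all}+o(\rho_n)$. By Lemma 2.3(c), $R_n=O(\rho_n)$.

(a) Apply Lemma 2.3(a) with $\varepsilon_n=\rho_n$ and $M=a/(2v)$. Then apply Lemma 2.4, and Lemma 2.5 with $u(x)=w(\lambda x)$. We obtain $R_n\ge(c_1-o(1))\rho_n$.

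(b) Lemma 2.4 gives $\rho_n'\ge c_2\rho_n$. For the upper bound, let $c=(3/2)^{1/3}$ and $q=c/\ell$. Then
$$1-e^{-q|x|}\le c(1-T_\ell(x)),\qquad \int_0^\infty e^{-2qx}\,dx=c^2\int_0^\infty T_\ell^2 .$$
Since $H_h\ge0$, it follows that $\rho_n'\le c^2\rho_n$. Now use Lemma 2.3(c).

(c) By (1), $\gamma>1$ implies $\sum k\|H_k\|<\infty$. Let $g_K=\|\sum_{|h|\le K}|h|H_h\|$, which increases to some $g_\infty\in(0,\infty)$. Fix $K$ and put $\ell=K/(1-w(K))$. By convexity, $w\le T_\ell$ on $[0,K]$ and $w\ge T_\ell$ on $[K,\infty)$. Hence
$$\|b_w\|\ge\frac{g_K}\ell\ge\frac{g_K}{g_\infty}\|b_{T_\ell}\|,\qquad \int_0^{3\lambda}w^2\ge\min(\ell/3,\lambda)-K .$$
Lemma 2.3(a) gives $R_n\ge((g_K/g_\infty)^2-o(1))\rho_n$. Letting $K\to\infty$ proves the first limit.

By dominated convergence, $\|b_{T_\ell}\|$ and $\|b_{e^{-|\cdot|/\ell}}\|$ are both asymptotic to $g_\infty/\ell$ as $\ell\to\infty$. The integrals of the two squared windows are $\ell/3$ and $\ell/2$. Minimizing over $\ell$ gives $\rho_n'/\rho_n\to(3/2)^{2/3}$. ∎

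**Proof of Theorem 2.2.** (a) Put $\lambda_j=j2^{j!}$ and $\varepsilon_j=\lambda_j^{-\delta}$. Apply Lemma 2.6 with indices $\nu=(j,i)$, where $j\ge j_0$ and $1\le i\le j$, and with
$$k_{j,i}=2i\lambda_j/j,\qquad d_{j,i}=2^{-j}/j,\qquad z_{j,i}^2=\varepsilon_j/j .$$
Its hypotheses hold if $j_0$ is large. The lags of level $j$ are at most $2\lambda_j$, and they contribute at most $Cj\lambda_j^{-\delta/6}$ to $\sum\operatorname{Cov}^{1/3}$. So (A1) holds for every $\gamma<\delta/6$.

The sequence, and hence $v$, is now fixed. Let $n_j=\lfloor2v\lambda_j/\varepsilon_j\rfloor\sim2v\lambda_j^{1/\varrho}$. For a window $w$, write $u(x)=w(\lambda_jx)$. Level $j$ contributes to $\|b_w\|^2$ exactly $\varepsilon_j$ times a right Riemann sum for $\frac12\int_0^2(1-u)^2$. This sum exceeds the integral by an amount in $[0,1/j]$. The higher levels contribute $o(\varepsilon_j)$. Therefore, uniformly in $w$,
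$$\varepsilon_jJ(u)\le\Lambda_{n_j}(w)\le(1+o(1))\varepsilon_jJ(u)+o(\varepsilon_j)+C\big(1-w(2\lambda_{j-1})\big)^2. \tag{7}$$
In particular $\rho_{n_j}\ge\varepsilon_j$.

Take i.i.d. lengths with values $\ell_1=\lambda_j/j$ and $\ell_2=\lceil a\lambda_j\rceil$, and with probabilities proportional to $(1-\omega)/\ell_1$ and $\omega/\ell_2$. Then $\bar w=(1-\omega)T_{\ell_1}+\omega T_{\ell_2}$, and $\bar w(\lambda_j\,\cdot)\to\omega T_a$ in $L^2$. For this window the last term of (7) is
$$O\big((j\lambda_{j-1}/\lambda_j)^2\big)=\lambda_j^{-2+o(1)}=o(\varepsilon_j).$$
By Lemmas 2.3(b) and 2.5, the risk is $(c_1+o(1))\varepsilon_j$.

Next let $q_*$ attain the minimum that defines $c_2$, and take geometric lengths with $p=q_*(2v)^\varrho n_j^{-\varrho}$. Then $p\lambda_j\to q_*$, and the same argument gives the risk $(c_2+o(1))\varepsilon_j$. Since $R_{n_j}^{\rm fix}\ge(1-o(1))\varepsilon_j$, Theorem 2.1 yields both limits.

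(b) Fix an integer $K\ge12/\delta$. Apply Lemma 2.6 with
$$k_\nu=\nu^K,\qquad d_\nu=\frac1{4\nu^2},\qquad z_\nu^2=c'\big(k_\nu^{-\delta}-k_{\nu+1}^{-\delta}\big),\qquad \nu\ge1.$$
Since $z_\nu\le\sqrt{c'}\,\nu^{-6}$, its hypotheses hold for small $c'>0$, and (A1) holds with $\gamma=1/K$.

The tail $\tau(x)=\sum_{k_\nu>x}z_\nu^2$ is at most $c'x^{-\delta}$, and is asymptotic to this bound as $x\to\infty$. Also $\|b_w\|^2=\int_0^\infty\tau\,d(1-w)^2$. Let $w=u(\cdot/\ell)$, where $u=T_1$ or $u=e^{-|\cdot|}$. As $\ell\to\infty$, dominated convergence gives
$$\|b_w\|^2\sim c'\ell^{-\delta}I(u),\qquad I(u):=\int_0^\infty x^{-\delta}\,d(1-u(x))^2 .$$
We have $I(T_1)=(1-\delta/2)^{-1}$ and $I(e^{-|\cdot|})=\Gamma(1-\delta)(2-2^\delta)$.

The minimum of $\Lambda_n(u(\cdot/\ell))$ is attained asymptotically at a constant multiple of $n^\varrho$. Up to a factor that does not depend on $u$, it is asymptotic to $[I(u)(\int_0^\infty u^2)^\delta]^\varrho\, n^{\varrho-1}$. The claim follows from Lemma 2.3(b) and (c). ∎

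We turn to Section 3. Under (A3), Lemma 2.3 and (6) hold with $H_h=r(h)$, $\|\cdot\|=|\cdot|$ and $v=2\sigma^4$. The proofs are the same, except that the cumulant term is $O(1/n)$ by assumption and no projection is needed.

Under (A1), the variables $\min((X_i)_+,t_0)$ are bounded and associated, with covariances $0\le r(k)\le\operatorname{Cov}(X_0,X_k)$. The tree argument for (5), with edge weights $r$, shows that their fourth cumulants are summable. This verifies the claim made in Section 3.1.

**Proof of Theorem 3.1.** Let $a'=2\sqrt3$. We first show that
$$\sqrt{\varphi(\ell)}+\frac1{\sqrt3}\int_0^{a'}T_\ell T_{a'}\ge1\qquad(\ell>0). \tag{8}$$
Since $T_\ell(x)\ge1-x/\ell$, the integral is at least $\sqrt3-2/\ell$. This proves (8) for $\ell\ge2$. For $\ell\le2$ the integral equals $\ell/2-\ell^2/(6a')$. The left side of (8) is then concave in $\ell$, and it is at least $1$ at both ends of $[0,2]$.

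Take nearly optimal schemes, and put $\lambda=n\rho_n/(2v)$ and $u=w(\lambda\,\cdot)$. Average (8) over the triangles that make up $u$. By (6) and the Cauchy–Schwarz inequality,
$$1\le\frac{b_w}{\sqrt{\rho_n}}+\frac1{\sqrt3}\int_0^{a'}uT_{a'}\le\Big(\frac{b_w^2}{\rho_n}+\int_0^{a'}u^2\Big)^{1/2}\Big(1+\frac{a'}9\Big)^{1/2}.$$
Since $1+a'/9=1/c_3$, Lemma 2.3 gives the lower bound.

For sharpness, keep $\lambda_j$ and $\varepsilon_j$ from the proof of Theorem 2.2(a), with $\delta=1/2$. Take a Gaussian sequence with unit variance, with $r(\lceil2\lambda_j/\sqrt3\rceil)=\sqrt{\varepsilon_j}/2$ for $j\ge j_0$, and with no other correlations. It exists for large $j_0$, since its spectral density is then positive. At $n_j=\lfloor2v\lambda_j/\varepsilon_j\rfloor$,
$$\Lambda_{n_j}(T_{\lambda_j\ell})\ge\varepsilon_j\big(\min\{1,4/(3\ell^2)\}+\ell/3\big)\ge\varepsilon_j .$$
Use the earlier two-valued lengths, with $a'$ in place of $a$ and $\omega'=c_3/\sqrt3$ in place of $\omega$. The other levels contribute $o(\sqrt{\varepsilon_j})$ to $b_{\bar w}$. So by Lemma 2.3(b),
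$$R_{n_j}/\varepsilon_j\to(1-2\omega'/3)^2+2\omega'^2/\sqrt3=c_3 .\qquad∎$$

**Proof of Theorem 3.3.** Put $\omega_\beta=(1-\beta)/(4+2\beta)$. The window $u_\beta(x)=E(Z-|x|)_+/EZ$ equals $1-(1-\omega_\beta)x$ on $[0,1]$ and $\omega_\beta x^{-1-\beta}$ on $[1,\infty)$. Integration gives
$$V:=\int_0^\infty u_\beta^2=\frac{1+\beta}{2+4\beta},\qquad B:=\frac{EZ^{1-\beta}}{EZ}=(2+\beta)V,\qquad D:=\int_0^\infty u_\beta=\frac{1+\beta}{4\beta}.$$
With $K=\omega_\beta/(\beta(1-\beta))$, we have $2\beta KB=V$ and $KB+V=D$.

The function $\psi(x)=u_\beta(x)-\omega_\beta x^{-1-\beta}$ vanishes for $x\ge1$, is concave on $(0,1]$, and satisfies $\int_0^1x\psi(x)\,dx=0$. So on $(0,1)$ it is first negative and then positive. Since $(1-T_\ell(x))/x$ is nonincreasing, $\int_0^1(1-T_\ell)\psi\le0$. This inequality can be rewritten as
$$K\ell^{-\beta}+\int_0^\infty T_\ell u_\beta\ge D\qquad(\ell>0). \tag{9}$$

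As $\ell\to\infty$,
$$b_{T_\ell}=\frac1\ell\int_0^\ell\sum_{|k|>x}r(k)\,dx\sim\frac{2A}{1-\beta}\,\ell^{-\beta}.$$
Put $\lambda=cn^{1/(1+2\beta)}$ and $\varepsilon_n=2v\lambda/n$, with $c$ chosen so that $b_{T_\lambda}^2/\varepsilon_n\to K/B$. Then $\sqrt{KB/\varepsilon_n}\,b_{T_{\lambda\ell}}\to K\ell^{-\beta}$, uniformly for $\ell\ge\ell_0:=(K/D)^{1/\beta}$. For $\ell\le\ell_0$ the same quantity is at least $D-o(1)$, by monotonicity.

Averaging (9) over triangles now gives, uniformly over windows $w$ and with $u=w(\lambda\,\cdot)$,
$$\sqrt{KB}\,\frac{b_w}{\sqrt{\varepsilon_n}}+\int_0^Mu\,u_\beta\ge D-\int_M^\infty u_\beta-o(1).$$
By the Cauchy–Schwarz inequality, the left side is at most $\sqrt D\,(b_w^2/\varepsilon_n+\int_0^Mu^2)^{1/2}$.

For $L=\lceil\lambda Z\rceil$ we have $EL^2/EL=O(\lambda)$. By Lemma 2.3(b), this scheme has $R_n/\varepsilon_n\to KB+V=D$. Hence Lemma 2.3(a) applies to nearly optimal schemes, and letting $M\to\infty$ shows that $R_n^{\rm all}/\varepsilon_n\to D$.

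Finally,
$$D=\min_{\ell>0}\big(KB\ell^{-2\beta}+V\ell\big),\qquad R_n^{\rm fix}/\varepsilon_n\to\min_{\ell>0}\big((K/B)\ell^{-2\beta}+\ell/3\big).$$
The ratio of the two minima is $(B(3V)^\beta)^{2/(1+2\beta)}$, which is the stated limit. The second minimum is attained, and it exceeds $D$ by (9) and the Cauchy–Schwarz inequality. That inequality is strict because no triangle is proportional to $u_\beta$. So the limit is less than $1$. ∎

## 5. Appendix

The following two known results were used above.

**Lemma 5.1** (Newman [10]; see also [1, Chapter 1]). *Let $Z_1,\dots,Z_k$ be associated with $|Z_i|\le1$, and let $P$ and $Q$ be disjoint sets of indices. Then*
$$\Big|\operatorname{Cov}\Big(\prod_{i\in P}Z_i,\prod_{j\in Q}Z_j\Big)\Big|\le\sum_{i\in P}\sum_{j\in Q}\operatorname{Cov}(Z_i,Z_j).$$

**Lemma 5.2** (Lorden [9]). *Let $L_1,L_2,\dots$ be i.i.d. positive variables with $EL_1^2<\infty$. For $x\ge0$, let $\kappa$ be the first index at which their partial sum exceeds $x$. Then $E(L_1+\dots+L_\kappa-x)\le EL_1^2/EL_1$.*
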